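\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}

\begin{document}

\title{Smallest possible systematic errors in quantum state tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tomography schemes that return only physical density matrices are known to be biased. We determine how small
this bias can be when $N$ copies of a $d$-level system are measured in an arbitrary way. For fidelities with pure
targets, the smallest worst-case bias over all mixed states is exactly $(d-1)/(N+d)$. For every unitarily invariant
norm and every bound on the rank, we give a formula that is always within a factor $1.71$ of the optimum, and is
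correct up to $o(N^{-2})$ for fixed $d$. One explicit scheme achieves all these values and also has a statistical
error of optimal order.
\end{abstract}

\maketitle

\textit{Introduction.}---Quantum state tomography (QST) turns measurements on $N$ copies of a $d$-level system into
an estimate of its state $\varrho$. One would like this estimate to be a density matrix and to be correct on
average. Schwemmer \textit{et al.}~\cite{schwemmer} proved that the two demands are incompatible, and found
sizable biases in simulations of the standard reconstructions. Later work debated the relevance of the
effect~\cite{shang} and examined it for maximum likelihood~\cite{silva}. The no-go theorem itself gives no value
for the bias that must be accepted.

Several results bear on this value. If $\varrho$ is promised to be pure, the optimal mean infidelity is
$(d-1)/(N+d)$~\cite{pure}. For qubits, optimal broadcasting shows that mixed states can be reproduced with the same
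shrinking of the Bloch vector as pure ones~\cite{dang}. For general $d$, Pelecanos, Spilecki, and
Wright~\cite{psw} turned Keyl's estimator~\cite{keyl} into an unbiased but unphysical one by shifting its
eigenvalues by at most $(d-1)/N$, which also bounds the bias of the original. For rank at most $r$, the random
purification scheme of Ref.~\cite{pstw} is physical and has mean $(N\varrho+r\openone)/(N+rd)$. In the other
direction, Fanizza \textit{et al.}~\cite{fgss}, building on Ref.~\cite{ssw}, bounded how well approximate cloning
and transposition can preserve the support of a state with flat spectrum. When combined, these works yield the
leading term of the smallest bias for fixed $d$ in the operator and trace norms. For mixed states with $d>2$ they
yield neither an exact value nor the next order, and in other norms, such as the Hilbert--Schmidt norm, they leave
a gap already in the leading term.

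In this Letter we construct a physical scheme that closes these gaps. Its worst-case bias in the operator norm is
exactly minimal for all $N$ and $d$. In every other unitarily invariant norm it is minimal through order $N^{-2}$,
which we show with a new lower bound. We also identify the leading term of the smallest bias for each spectrum of
$\varrho$ separately.

\textit{Collective state tomography tools.}---A scheme consists of a measurement $M(dx)$ on $\varrho^{\otimes N}$
and an estimate $\hat\varrho(x)$. It is \emph{physical} if $\hat\varrho(x)$ is always a density matrix, and its bias
is $b(\varrho)=\E_\varrho(\hat\varrho)-\varrho$. This covers Pauli tomography as well as randomized, adaptive, and
collective protocols. We place the estimate in an extra register $0$ and put
$W=\int M(dx)\otimes\hat\varrho(x)$. For a physical scheme,
\begin{equation}
W\geq0,\qquad \tr_0W=\openone,\qquad
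\E_\varrho(\hat\varrho)=\tr_{1\dots N}[W(\varrho^{\otimes N}\otimes\openone)].
\label{eq:W}
\end{equation}
Let $J=\sum_{a=1}^NS_{a0}$, where $S_{ab}$ swaps the registers $a$ and $b$. The choice $W=J/N$ would give
$b=0$, but $J$ has negative eigenvalues.

Schur--Weyl duality splits $(\mathbb C^d)^{\otimes N}$ into blocks $V_\lambda\otimes K_\lambda$. Here
$\lambda_1\geq\dots\geq\lambda_d\geq0$ is a partition of $N$, and $V_\lambda$ and $K_\lambda$ are irreducible
representations of $U(d)$ and of the permutations. Both $\varrho^{\otimes N}$ and $J$ act trivially on $K_\lambda$,
which we suppress. Measuring $\lambda$ leaves a state $\tau_\lambda$ on $V_\lambda$, and $\lambda$ has at most
$\rank\varrho$ nonzero entries. We write $\E_\lambda$ for the average over this outcome.

The space $V_\lambda\otimes\mathbb C^d$ is the sum of those $V_{\lambda+e_i}$ for which $\lambda+e_i$ is a
partition, and $J$ acts on $V_{\lambda+e_i}$ as $c_i=\lambda_i+1-i$. Set $c_{d+1}=-d$. Kerov's transition
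measure~\cite{kerov} is the probability distribution $\omega$ on $c_1>\dots>c_{d+1}$ defined by
\begin{equation}
\frac1{z+d}\prod_{j=1}^d\frac{z-c_j+1}{z-c_j}=\sum_{i=1}^{d+1}\frac{\omega_i}{z-c_i}.
\label{eq:omega}
\end{equation}
With $\langle g(c)\rangle=\sum_i\omega_ig(c_i)$ one has (see the Supplemental Material, SM\,1)
\begin{equation}
\langle c\rangle=0,\qquad\langle c^2\rangle=N,\qquad \tr_0\,g(J)=\langle(c+d)g(c)\rangle\,\openone .
\label{eq:moments}
\end{equation}

We use two properties of monotone functions of $J$. The first concerns Keyl's measurement~\cite{keyl}. After finding
$\lambda$, it returns a unitary $U$ according to the operators
$M_\lambda(dU)=\dim V_\lambda\;U\ket{v_\lambda}\!\bra{v_\lambda}U^\dagger\,dU$, where $v_\lambda$ is the normalized
highest weight vector and $dU$ the Haar measure.

\begin{lemma}\label{lem:sep}
For every function $g$, one has $g(J)=\int M_\lambda(dU)\otimes U\diag(w_1,\dots,w_d)U^\dagger$ on
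$V_\lambda\otimes\mathbb C^d$, where
\begin{equation}
w_j=g(c_j)+\sum_{i=j+1}^d\kappa_{ji}\,\frac{g(c_j)-g(c_i)}{c_j-c_i},\qquad
\kappa_{ji}=\prod_{\substack{j<a\leq d\\ a\neq i}}\Big(1+\frac1{c_i-c_a}\Big)\geq0 .
\label{eq:weights}
\end{equation}
In particular, all $w_j$ are nonnegative if $g$ is nonnegative and nondecreasing.
\end{lemma}

\begin{lemma}\label{lem:dom}
If $g$ is nonincreasing, then $\tr[g(J)(\tau_\lambda\otimes\ket\psi\!\bra\psi)]\leq\langle g(c)\rangle$ for every
unit vector $\psi$. If $\varrho\ket\psi=0$, then equality holds for all functions $g$.
\end{lemma}

The proofs are in SM\,2. For $g(c)=c$, Lemma~\ref{lem:sep} gives $w_j=\lambda_j+d+1-2j$. After averaging over rows
of equal length, this is the unbiased estimator of Ref.~\cite{psw}, from which we take the idea of correcting only
the eigenvalues.

\textit{Reconstruction by truncation.}---In work on approximate transposition, $J$ is made positive by adding white
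noise~\cite{transposition}. We instead cut off the lower part of its spectrum. Write $x_+=\max(x,0)$, and for each
$\lambda$ let $\theta$ solve
\begin{equation}
\langle(c+d)(c-\theta)_+\rangle=N .
\label{eq:theta}
\end{equation}
The left side is at least $\langle(c+d)c\rangle=N$ at $\theta=0$, and decreases continuously and strictly to zero at
$\theta=c_1$. Hence there is a unique solution, and $\theta\geq0$. Our scheme has three steps:
{\it i}) perform Keyl's measurement to obtain $\lambda$ and $U$,
{\it ii}) evaluate Eq.~\eqref{eq:weights} for $g(c)=(c-\theta)_+$,
{\it iii}) report
\begin{equation}
\hat\varrho_*=\tfrac1N\,U\diag(w_1,\dots,w_d)\,U^\dagger .
\end{equation}
By Lemma~\ref{lem:sep}, $\hat\varrho_*\geq0$, and $W=(J-\theta)_+/N$ in each block. Taking $\tr_0$ and using
Eqs.~\eqref{eq:moments} and \eqref{eq:theta} gives $\tr\hat\varrho_*=1$, so the scheme is physical.

\textit{Minimal bias of physical estimators.}---Let $\|\cdot\|$ be any norm on Hermitian matrices with
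$\|UXU^\dagger\|=\|X\|$ for all unitaries $U$. The bias that cannot be avoided on states of rank at most $r$ is
\begin{equation}
B_r=\inf_{\text{physical schemes}}\ \sup_{\rank\varrho\leq r}\|b(\varrho)\| .
\end{equation}
Let $P_k$ project onto the first $k$ basis vectors, and put $\Delta_k=k\openone-dP_k$.

\begin{proposition}\label{prop:main}
For all $d\geq2$, $N\geq1$, and $1\leq r\leq d$,
\begin{equation}
\max_{1\leq k\leq r}\frac{\|\Delta_k\|}{N+kd+2\sqrt{k(k-1)N}}\ \leq\ B_r\ \leq\
\beta_r:=\max_{1\leq k\leq r}\frac{\|\Delta_k\|}{N+kd}.
\label{eq:main}
\end{equation}
The scheme $\hat\varrho_*$ obeys the upper bound for all $r$ and all such norms at once. For fixed $d$ and a fixed
norm, $B_r=\beta_r-o(N^{-2})$ as $N\to\infty$.
\end{proposition}

\begin{proof}
We begin with the upper bound. Since $(J-\theta)_+=J-\theta+(\theta-J)_+$ and $J/N$ is unbiased, the bias of
$\hat\varrho_*$ is
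\begin{equation}
b(\varrho)=\E_\lambda(b_\lambda),\qquad b_\lambda=\frac{H-\theta\openone}N,\qquad
H=\tr_{V_\lambda}[(\theta-J)_+(\tau_\lambda\otimes\openone)] .
\end{equation}
Here $\tr H=d\theta$, because $\tr_0(J-\theta)_+=\tr_0J$. Define
\[
m=\langle(c-\theta)_+\rangle>0,\qquad h=\langle(\theta-c)_+\rangle=m+\theta .
\]
By Lemma~\ref{lem:dom}, the matrix $Q=\openone-H/h$ satisfies $0\leq Q\leq\openone$ and vanishes on the kernel of
$\varrho$. Its trace is $dm/h$, so
\begin{equation}
b_\lambda=\frac h{dN}\,\big[(\tr Q)\openone-dQ\big].
\label{eq:blambda}
\end{equation}
Write $Q=\int_0^1Q_t\,dt$, where $Q_t$ projects onto the eigenvectors of $Q$ with eigenvalue above $t$. Each $Q_t$
has rank at most $r$, and therefore $\|(\tr Q_t)\openone-dQ_t\|\leq\beta_r(N+d\tr Q_t)$. Integration gives
$\|b_\lambda\|\leq\beta_r(Nh+d^2m)/(dN)$. It thus suffices to show that
\begin{equation}
d^2m\leq N(d-h).
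\label{eq:key}
\end{equation}

Put $A_+=\langle(c-\theta)_+^2\rangle$ and $A_-=\langle(\theta-c)_+^2\rangle$, both of which are positive.
Equation~\eqref{eq:theta} and $A_++A_-=N+\theta^2$ give
\[
A_+=N-(d+\theta)m,\qquad A_-=\theta^2+(d+\theta)m,\qquad A_--h^2=m(d-h).
\]
By the Cauchy--Schwarz inequality, $m^2/A_++h^2/A_-\leq\omega(c>\theta)+\omega(c<\theta)\leq1$. This rearranges to
$mA_-\leq(d-h)A_+$, that is, to $m[A_-+(d-h)(d+\theta)]\leq N(d-h)$. The square bracket equals $d^2$, which proves
Eq.~\eqref{eq:key}.

For the lower bound, take any $W$ as in Eq.~\eqref{eq:W} and average it over conjugations by $U^{\otimes(N+1)}$ and
by permutations of the $N$ copies. This replaces $b(\varrho)$ by $\int U^\dagger b(U\varrho U^\dagger)U\,dU$, so the
worst-case bias does not grow. We call the resulting $W$ symmetric. By Schur's lemma it equals a number
$W_{\lambda i}\geq0$ on each $V_{\lambda+e_i}\otimes K_\lambda$, and Eq.~\eqref{eq:moments} gives
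$\sum_iW_{\lambda i}(c_i+d)\omega_i=1$.

Let $\varrho$ have rank $k<d$, so that $\omega_{d+1}=0$. For every unit vector $\psi$ in its kernel,
Lemma~\ref{lem:dom} and $c_i\leq\lambda_1$ yield
\begin{equation}
\epsilon(\varrho):=\bra\psi b(\varrho)\ket\psi=\E_\lambda\sum_iW_{\lambda i}\,\omega_i
\ \geq\ \E_\lambda\frac1{\lambda_1+d}.
\label{eq:leak}
\end{equation}
Averaging the traceless matrix $b(\varrho)$ over the unitaries that preserve the kernel produces
$\epsilon(\varrho)\Delta_k/k$ in a suitable basis. Hence
\begin{equation}
\|b(\varrho)\|\geq\epsilon(\varrho)\,\|\Delta_k\|/k .
\label{eq:pinch}
\end{equation}
For $\varrho=P_k/k$ one has $k\,\E_\lambda(\lambda_1)\leq N+2\sqrt{k(k-1)N}$, see SM\,3. Jensen's inequality now
gives the lower bound in Eq.~\eqref{eq:main}, the term $k=d$ being zero. Flat spectra are not used for the last
claim: we prove it in SM\,4 by letting the spectrum fluctuate slightly more than the data can resolve.
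\end{proof}

For flat spectra, the inequality in Eq.~\eqref{eq:leak} is the single-output case of the overlap bound of
Ref.~\cite{fgss}. The new parts of Proposition~\ref{prop:main} are the upper bound and the second-order lower bound.

\textit{Fidelity and trace distance.}---The two sides of Eq.~\eqref{eq:main} coincide whenever the maximum in
$\beta_r$ is attained at $k=1$. For the operator norm this always happens, since
$\|\Delta_k\|_\infty=\max(k,d-k)\leq d-1$ for $k<d$. This norm is the largest bias of a fidelity with a pure target.

\begin{corollary*}
For all $d\geq2$ and $N\geq1$,
\begin{equation}
\min_{\text{\rm physical schemes}}\ \max_{\varrho,\,\psi}\
\big|\E_\varrho\bra\psi\hat\varrho\ket\psi-\bra\psi\varrho\ket\psi\big|=\frac{d-1}{N+d}.
\end{equation}
\end{corollary*}

Thus a promise that the state is pure does not reduce the worst-case fidelity bias at all.

Since $\Delta_{d-k}$ is unitarily equivalent to $-\Delta_k$, the maximum in $\beta_r$ is attained at some
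$k\leq d/2$. For qubits and qutrits we therefore have $B_r=\beta_r$ in every norm. In general the ratio of the two
sides of Eq.~\eqref{eq:main} is at most $1+2k\sqrt N/(N+kd)$ for this $k$, so that
\begin{equation}
1\leq\frac{\beta_r}{B_r}\leq1+\min\Big\{\frac1{\sqrt2},\ \sqrt{\frac rd},\ \frac d{\sqrt N},\ \frac{2\sqrt N}d\Big\}.
\label{eq:ratio}
\end{equation}
Hence $\beta_r$ is asymptotically exact in growing dimension too, provided $r\ll d$, $N\gg d^2$, or $N\ll d^2$. For
the trace distance, $\frac12\|\Delta_k\|_1=k(d-k)$, and for fixed $d$ we obtain
\begin{equation}
B_d=\frac{\lfloor d^2/4\rfloor}{N+d\lfloor d/2\rfloor}-o(N^{-2}).
\end{equation}
In the Hilbert--Schmidt norm, $NB_d$ tends to $\sqrt{d\lfloor d^2/4\rfloor}$.

As an example, take four qubits and $N=81\times100$ copies, as in Ref.~\cite{schwemmer}. The smallest worst-case
fidelity bias is $15/8116\approx0.0018$, and in trace distance it lies between $0.0067$ and $0.0078$. The fidelity
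biases reported there for Pauli measurements on a noisy Greenberger--Horne--Zeilinger state are $0.012$ for maximum
likelihood and $0.051$ for least squares.

\textit{Individual states and statistical errors.}---A good worst case could hide needless bias at other states, or
be paid for by large fluctuations~\cite{shang}. The next result, proved in SM\,5, excludes both.

\begin{proposition}\label{prop:local}
Fix a state $\varrho$ of rank $k$ with support projector $P$.

(a) As $N\to\infty$, the bias of $\hat\varrho_*$ is $(k\openone-dP)/N+O(N^{-2})$. It is exponentially small if
$k=d$.

(b) Every sequence of physical schemes satisfies
$\liminf_{N\to\infty}N\int\|b(U\varrho U^\dagger)\|\,dU\geq\|\Delta_k\|$.

(c) For all $N$, $\E_\varrho\|\hat\varrho_*-\varrho\|_2^2\leq5d/N$ and
$\E_\varrho\|\hat\varrho_*-\varrho\|_1\leq\sqrt{10kd/N}$.
\end{proposition}

By (a) and (b), the leading term of the smallest bias depends on the spectrum only through the rank, and knowing the
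spectrum in advance does not lower it. Part (c) matches the optimal sample complexity, of order $kd/\delta^2$ for
trace-norm error $\delta$~\cite{ow,ssw}.

\textit{Conclusion.}---We have turned the statement that physical QST is biased into a formula for the smallest
bias. It is exact for fidelities, and correct through second order in every unitarily invariant norm. The lower
bounds of Proposition~\ref{prop:main} use only Eq.~\eqref{eq:W}. Taking $W$ to be a transposed Choi operator, one
sees that the same formulas hold for the best channel approximating $\varrho^{\otimes N}\mapsto\varrho^T$.

Two questions are not settled here. If $r$ is proportional to $d$ and $N$ to $d^2$, then for general norms we know
$B_r$ only within the factor in Eq.~\eqref{eq:ratio}. Also, our scheme measures collectively. The lower bounds apply
to restricted measurements as well, but need not be attainable with them.

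\section*{Supplemental Material}

\section*{SM\,1: Standard facts and the transition measure}

We use the following textbook results~\cite{gw}. If $E_{ab}$ represents $\ket a\!\bra b$ on $V_\lambda$, then
$J=\sum_{a,b}E_{ab}\otimes\ket b\!\bra a$. Its eigenvalue on $V_{\lambda+e_i}$ is the content $c_i$ of the added
box. Under $U(d-1)$, the space $V_\lambda$ splits into one copy of each $V_\mu$ with $\mu$ interlacing $\lambda$,
that is, $\lambda_j\geq\mu_j\geq\lambda_{j+1}$ for $j<d$. Weyl's dimension formula gives
\begin{equation}
\frac{\dim V_{\lambda+e_i}}{\dim V_\lambda}=\prod_{a\leq d,\ a\neq i}\Big(1+\frac1{c_i-c_a}\Big)=(c_i+d)\,\omega_i ,
\label{eq:weyl}
\end{equation}
and the product vanishes if $\lambda+e_i$ is not a partition.

The zeros $c_j-1$ in Eq.~\eqref{eq:omega} interlace the poles, so $\omega_i\geq0$. The sum of the poles equals the
sum of the zeros, and the corresponding sums of squares differ by $d^2+\sum_{j\leq d}(2c_j-1)=2N$. The left side of
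Eq.~\eqref{eq:omega} is therefore $z^{-1}+Nz^{-3}+O(z^{-4})$, which gives $\langle1\rangle=1$, $\langle c\rangle=0$,
and $\langle c^2\rangle=N$. By Schur's lemma, $\tr_0$ of the projector $\Pi_i$ onto $V_{\lambda+e_i}$ is the
identity times the ratio in Eq.~\eqref{eq:weyl}. This proves Eq.~\eqref{eq:moments}.

If $\lambda$ has at most $k$ nonzero entries, the factors with $j>k$ in Eq.~\eqref{eq:omega} telescope. Then $\omega$
is the same whether it is computed in dimension $d$ or in dimension $k$.

Finally, let $p$ be the ordered spectrum of $\varrho$. The outcome $\lambda$ has probability at most
$(N+1)^{d(d-1)/2}e^{-ND(\lambda/N\|p)}$, where $D$ is the relative entropy~\cite{cm}. With Pinsker's inequality,
\begin{equation}
\Prob(\|\lambda/N-p\|_1\geq\delta)\leq(N+1)^{d(d+1)/2}e^{-N\delta^2/2}.
\label{eq:tail}
\end{equation}

\section*{SM\,2: Monotone functions of $J$}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
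The $c_a$ are distinct integers, so $\kappa_{ji}\geq0$. For $0\leq j\leq d$ put
\[
Z_j=\int M_\lambda(dU)\otimes UP_jU^\dagger,\qquad s_j(x)=\prod_{a=j+1}^d\frac{x-c_a}{x-c_a+1}.
\]
No eigenvalue $c_i$ of $J$ is a pole of $s_j$: the equation $c_a=c_i+1$ forces $\lambda_{i-1}=\lambda_i$, in which
case $\lambda+e_i$ is not a partition.

We first show that $Z_j=s_j(J)$. Both sides vanish for $j=0$. For $j\geq1$, Schur's lemma shows that $Z_j$ acts on
$V_{\lambda+e_i}$ as $\tr[\Pi_i(\ket{v_\lambda}\!\bra{v_\lambda}\otimes P_j)]$ divided by the ratio in
Eq.~\eqref{eq:weyl}. Let $V'$ be the $U(j)$ representation generated by $v_\lambda$. It is irreducible with highest
weight $(\lambda_1,\dots,\lambda_j)$. The raising operators $E_{a,a+1}$ with $a\geq j$ annihilate $\mathbb C^j$.
They also annihilate $V'$, since they would raise the sum of the first $a$ entries of a weight above
$\lambda_1+\dots+\lambda_a$. Hence every $U(j)$ highest weight vector in $V'\otimes\mathbb C^j$ is a $U(d)$ highest
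weight vector, and the $i$th summand of $V'\otimes\mathbb C^j$ lies in $V_{\lambda+e_i}$.

Averaging over $U(j)$ replaces $\ket{v_\lambda}\!\bra{v_\lambda}$ in the trace by the maximally mixed state on $V'$.
The trace thus vanishes for $i>j$. For $i\leq j$ it equals $\prod_{a\leq j,\,a\neq i}[1+1/(c_i-c_a)]$, by Weyl's
formula for $U(j)$. In both cases the quotient is $s_j(c_i)$.

It remains to prove that $g(x)=\sum_jw_j[s_j(x)-s_{j-1}(x)]$ at each eigenvalue $x$ of $J$. Both sides are linear in
$g(c_1),\dots,g(c_d)$, so it suffices to take $g(x)=1/(z-x)$ with $z$ generic. The partial fraction expansion
\begin{equation}
\frac1{s_j(z)}=1+\sum_{i=j+1}^d\frac{\kappa_{ji}}{z-c_i}
\label{eq:partial}
\end{equation}
shows that in this case $w_j=1/[(z-c_j)s_j(z)]$. Since $s_j(x)-s_{j-1}(x)=s_j(x)/(x-c_j+1)$, we get
\[
(z-x)\,w_j\,[s_j(x)-s_{j-1}(x)]=\frac{s_j(x)}{s_j(z)}-\frac{s_{j-1}(x)}{s_{j-1}(z)} .
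\]
The sum over $j$ equals $1$, because $s_d=1$ and $s_0(x)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
By unitary invariance we may take $\ket\psi=\ket d$. The operator $\bra d(z-J)^{-1}\ket d$ on $V_\lambda$ commutes
with $U(d-1)$, so it equals a number $G_\mu(z)$ on each $V_\mu$. The residues of $G_\mu$ are squares of known
Clebsch--Gordan coefficients~\cite{vilenkin}, and we include a short derivation.

Let $\mathcal A=\{j<d:\mu_j>\lambda_{j+1}\}$. Consider the space of $U(d-1)$ highest weight vectors of weight $\mu$
in $V_\lambda\otimes\mathbb C^d$, which is invariant under $J$. It has one basis vector in each $V_{\lambda+e_i}$
such that $\mu$ interlaces $\lambda+e_i$. The eigenvalues of $J$ on it are therefore $c_1$ and the $c_{j+1}$ with
$j\in\mathcal A$. A second orthonormal basis consists of one vector in $V_\mu\otimes\ket d$ and one vector in
$V_{\mu-e_j}\otimes\mathbb C^{d-1}$ for each $j\in\mathcal A$. The compression of $J$ to
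$V_\lambda\otimes\mathbb C^{d-1}$ is the operator $J$ of $U(d-1)$. On the latter vectors it is diagonal, with
entries $\mu_j-j$. Cramer's rule now gives
\[
G_\mu(z)=\frac1{z-c_1}\prod_{j\in\mathcal A}\frac{z-\mu_j+j}{z-c_{j+1}}
=\frac{\prod_{j=1}^d(z-t_j)}{\prod_{i=1}^{d+1}(z-c_i)},\qquad t_j=\mu_j-j,\quad\mu_d:=0 .
\]
The factors added in the last step cancel, since $t_j=c_{j+1}$ for $j\notin\mathcal A$.

For any real $t_j\in[c_{j+1},c_j-1]$, the residues of the last expression are
\[
\omega_i(t)=\frac{\prod_j|c_i-t_j|}{\prod_{a\neq i}|c_i-c_a|},
\]
and they sum to one. As $t_j$ grows, $\omega_i(t)$ is nonincreasing for $i\leq j$ and nondecreasing for $i>j$. Mass
thus moves to smaller values of $c$, and the mean of a nonincreasing function cannot drop. At the endpoint
$t_j=c_j-1$ for all $j$, we have $\omega(t)=\omega$. Averaging over $\mu$ proves the inequality.

If $\varrho\ket d=0$, then $\tau_\lambda$ is supported on the kernel of $E_{dd}$, where $\sum_j\mu_j=N$. This forces
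$\mu_j=\lambda_j$ for all $j$, so $t$ is already at the endpoint.
\end{proof}

\section*{SM\,3: The first row for a flat spectrum}

For $\varrho=P_k/k$, O'Donnell and Wright~\cite{ow} proved $\E_\lambda(\lambda_1)\leq N/k+2\sqrt N$ with the method
of Vershik and Kerov~\cite{vk}. We repeat their argument, keeping a factor $\gamma=\sqrt{1-1/k}$ that makes the
bound exact for $k=1$.

In this section $V_\lambda$ refers to $U(k)$. For $n$ copies,
$\Prob_n(\lambda)=k^{-n}\dim K_\lambda\dim V_\lambda$. Adding a box to row $i$ with probability
$q_i=\dim V_{\lambda+e_i}/(k\dim V_\lambda)$ carries $\Prob_{n-1}$ to $\Prob_n$, by the branching rule for
permutations. For $\nu=\lambda+e_1$, the hook-content formula gives
\[
q_1=\frac{\dim K_\nu}{\dim K_\lambda}\,\frac{k+\lambda_1}{kn},\qquad\text{hence}\qquad
\Prob_{n-1}(\lambda)\,q_1^2=\Prob_n(\nu)\,\frac{k-1+\nu_1}{kn}.
\]
Let $n/k+x_n$ be the mean length of the first row, and put $\eta=x_n-x_{n-1}$. The mean of $q_1$ is $1/k+\eta$, and
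its square is at most the mean of $q_1^2$. Therefore
\[
\eta^2+\frac{2\eta}k\leq\frac{\gamma^2}n+\frac{x_n}{kn}.
\]
We have $x_0=0$. Suppose that $n$ is the first index with $x_n>2\gamma\sqrt n$. Then
$x_{n-1}\leq x_n\sqrt{1-1/n}$, so $\eta\geq x_n/(2n)>\gamma/\sqrt n$, which contradicts the last display. Thus
$x_N\leq2\gamma\sqrt N$, as claimed in the main text.

\section*{SM\,4: The lower bound to second order}

Fix $d$, the norm, and $k\leq r$ with $k<d$. For each $N$ choose a symmetric $W$ whose worst-case bias is at most
$B_r+N^{-3}$. By the upper bound, $b(\varrho)=O(1/N)$ uniformly on states of rank $k$. By Eq.~\eqref{eq:pinch}, it
suffices to find a distribution of such states for which the mean $\bar\epsilon$ of $\epsilon(\varrho)$ satisfies
\begin{equation}
\frac{\bar\epsilon}k\geq\frac1{N+kd}-o(N^{-2}).
\label{eq:goal}
\end{equation}

Let $\varrho$ have support $\mathbb C^k$. The projectors onto the blocks $V_{\lambda+e_i}\otimes K_\lambda$ are
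linear combinations of permutations. Hence $W$ preserves $(\mathbb C^k)^{\otimes(N+1)}$ and has the same eigenvalues
$W_{\lambda i}$ there. From now on all registers are restricted to $\mathbb C^k$, and $\bar\varrho$ denotes the
compression of $\E_\varrho(\hat\varrho)$ to $\mathbb C^k$. Equation~\eqref{eq:weyl} in dimension $k$ gives
\begin{equation}
\tr[W\,q(J)\,(\varrho^{\otimes N}\otimes\openone)]=\E_\lambda\sum_{i\leq k}W_{\lambda i}\,(c_i+k)\,\omega_i\,q(c_i)
\label{eq:restricted}
\end{equation}
for every function $q$. Here $c_i+k\geq1$, and for each $\lambda$ the weights $W_{\lambda i}(c_i+k)\omega_i$ are
nonnegative with sum at most one. Comparison with Eq.~\eqref{eq:leak} shows that
\begin{equation}
\epsilon(\varrho)\geq\tr[W(J+k)^{-1}(\varrho^{\otimes N}\otimes\openone)] .
\label{eq:inverse}
\end{equation}

Now let $n=\lceil N^{3/4}\rceil$ and $\varrho=X/\tr X$, where $X=GG^\dagger$ and $G$ is a $k\times n$ matrix of
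independent standard complex Gaussians. We write $\E$ for the average over $\varrho$ and $\Lambda(q)$ for the average
of Eq.~\eqref{eq:restricted}. In particular,
\[
\Lambda(1)=\E\tr\bar\varrho=1-(d-k)\bar\epsilon=1-O(1/N).
\]
The variable $\tr X$ is Gamma distributed with shape $nk$ and independent of $\varrho$. Wick's formula therefore gives
\[
R_N:=\E\,\varrho^{\otimes N}=\frac{\sum_\sigma n^{{\rm cyc}(\sigma)}\,\sigma}{nk(nk+1)\cdots(nk+N-1)},
\]
where $\sigma$ runs over the permutations of the copies and ${\rm cyc}$ counts cycles. With $L=N+nk$, it follows that
\begin{equation}
\E(\varrho^{\otimes N}\otimes\varrho)=R_N\,\frac{J+n}L,\qquad
\E(\varrho^{\otimes N}\otimes\varrho^2)=R_N\,\frac{(J+n)(J+n+k)}{L(L+1)} .
\label{eq:wick}
\end{equation}
The first identity comes from inserting the register $0$ into the cycles of $\sigma$. For the second, insert a
further register $0'$, multiply by $S_{00'}$, and use
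$\tr_{0'}[(n+S_{00'}+\sum_aS_{a0'})S_{00'}]=n+k+J$.

Put $\xi=k\varrho-\openone$. The matrix $\xi\tr X$ is a sum of $n$ independent, identically distributed, centered
matrices with finite moments of all orders. Hence $\E\|\xi\|_\infty^j=O(n^{-j/2})$ for each $j$.
Equation~\eqref{eq:wick} with no copies gives
\[
\alpha:=\E\tr(\xi\varrho)=\frac{k^2-1}{nk+1},\qquad
\E\tr(\xi^2\varrho)=\alpha+\frac{\E\tr\xi^3}k=\alpha+o(1/N).
\]
Since $\bar\varrho-\varrho=O(1/N)$ uniformly, both $\E\tr(\xi\bar\varrho)$ and $\E\tr(\xi^2\bar\varrho)$ equal
$\alpha+o(1/N)$. In terms of the function $y=kc-N$, Eq.~\eqref{eq:wick} expresses the same two numbers as
\[
\E\tr(\xi\bar\varrho)=\frac{\Lambda(y)}L,\qquad
\E\tr(\xi^2\bar\varrho)=\frac{\Lambda(y^2)+(k^2-2)\Lambda(y)+(k^2-1)L\,\Lambda(1)}{L(L+1)} .
\]
As $L/N\to1$ and $L\alpha=O(N^{1/4})$, we conclude that
\[
\Lambda(y)=L\alpha+o(1),\qquad\Lambda(y^2)=L^2\alpha-(k^2-1)N+o(N).
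\]
Define $u=(y+k^2)/N$, so that $c+k=N(1+u)/k$. Using $(L-N)\alpha=nk\alpha\to k^2-1$, we find
\[
\Lambda(u^2-u)=\frac{L(L-N)\alpha}{N^2}-\frac{2k^2-1}N+o(1/N)=-\frac{k^2}N+o(1/N).
\]
For $i\leq k$ we have $-1<u(c_i)\leq k|\lambda_1/N-p_1|+\|\xi\|_\infty+k^2/N$. Together with Eq.~\eqref{eq:tail},
this bounds $\Lambda(u^3)$ from above by $O[(\log N/N)^{3/2}+n^{-3/2}]=o(1/N)$.

Finally, $1/(1+u)\geq1-u+u^2-u^3$ for $u>-1$, so Eq.~\eqref{eq:inverse} yields
\[
\frac{N\bar\epsilon}k\geq\Lambda\Big(\frac1{1+u}\Big)\geq1-(d-k)\bar\epsilon-\frac{k^2}N-o(1/N).
\]
Hence $\bar\epsilon/k\geq[1-k^2/N-o(1/N)]/(N+kd-k^2)$, which is Eq.~\eqref{eq:goal}. This completes the proof of
Proposition~\ref{prop:main}.

\section*{SM\,5: Individual states and mean squared error}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
(a) Equation~\eqref{eq:key} implies $\theta<h<d$, so the matrices $b_\lambda$ are uniformly bounded. By
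Eq.~\eqref{eq:tail}, up to an exponentially small error we may assume $\lambda_k\geq Np_k/2\geq2d$. Then
$c_k>\theta$. If all registers are restricted to the support of $\varrho$, the eigenvalues of $J$ are among
$c_1,\dots,c_k$. Thus $H$ vanishes on this support, and $Q=P$. By Eq.~\eqref{eq:blambda},
\[
b_\lambda=\frac h{dN}\,(k\openone-dP),
\]
which is zero for $k=d$. For $k<d$ we have $h=\omega_{k+1}(\theta+k)$ and $d\theta=\tr H=(d-k)h$, where
$\omega_{k+1}=\prod_{j\leq k}[1-1/(c_j+k)]=1-O(1/N)$. Solving for $h$ gives $h=d+O(1/N)$.

(b) We may assume $k<d$. After symmetrizing $W$, the norm $\|b(\varrho)\|$ is at most the integral in the claim. It
suffices to consider subsequences along which $b(\varrho)\to0$. Restrict all registers to the support of $\varrho$
as in SM\,4, and put $\Sigma=\varrho^{\otimes N}\otimes\varrho^{-2}$. Since $W$ commutes with $J$, the
Cauchy--Schwarz inequality and Eq.~\eqref{eq:inverse} give
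\[
[\tr(\varrho^{-1}\bar\varrho)]^2=\big(\tr[W(\varrho^{\otimes N}\otimes\varrho^{-1})]\big)^2
\leq\epsilon(\varrho)\,\tr[W(J+k)\Sigma].
\]
Let $T=J-N\,\openone\otimes\varrho$. Expanding the square gives $\tr(T^2\Sigma)=N\tr(\varrho^{-2}-\openone)$.
Moreover $W\leq\openone$, because $\hat\varrho\leq\openone$. Hence
$|\tr(WT\Sigma)|^2\leq\tr(\Sigma)\tr(T^2\Sigma)=O(N)$, and
\[
\tr[W(J+k)\Sigma]=N\tr(\varrho^{-1}\bar\varrho)+O(\sqrt N).
\]
Since $\tr(\varrho^{-1}\bar\varrho)\to k$, we obtain $\liminf N\epsilon(\varrho)\geq k$. The claim follows from
Eq.~\eqref{eq:pinch}.

(c) Expanding Eq.~\eqref{eq:partial} for large $z$ gives $\sum_i\kappa_{ji}=d-j$. The function $(c-\theta)_+$ has
slope at most one and $\theta\geq0$, so $0\leq w_j\leq\lambda_j+d-1$. Therefore
$\sum_jw_j^2\leq\sum_jw_j\lambda_j+(d-1)N$, and $2w_j\lambda_j\leq w_j^2+\lambda_j^2$ gives
\[
\sum_jw_j^2\leq\sum_j\lambda_j^2+2(d-1)N .
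\]
As in Ref.~\cite{ow}, we use that the operator $\sum_{a\neq b}S_{ab}$ on the $N$ copies has eigenvalue
$\sum_j\lambda_j(\lambda_j+1-2j)$ and mean $N(N-1)\tr\varrho^2$. Since $\lambda$ is nonincreasing,
$\sum_j(2j-1)\lambda_j\leq dN$, so $\E_\lambda\sum_j\lambda_j^2\leq N^2\tr\varrho^2+dN$. With the operator norm bound
on the bias,
\[
\E_\varrho\|\hat\varrho_*-\varrho\|_2^2=\E_\varrho\tr\hat\varrho_*^2-\tr\varrho^2-2\tr[\varrho\,b(\varrho)]
\leq\frac{3d-2}N+\frac{2(d-1)}{N+d}\leq\frac{5d}N .
\]
For $j>k$ we have $c_j\leq0\leq\theta$, so $w_j=0$. Thus $\hat\varrho_*-\varrho$ has rank at most $2k$, and
$\|\hat\varrho_*-\varrho\|_1\leq\sqrt{2k}\,\|\hat\varrho_*-\varrho\|_2$ gives the second bound.
\end{proof}

\end{document}
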